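\documentclass[a4paper]{amsart}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}

\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\CC}{\mathbb C}
\newcommand{\PP}{\mathcal P}

\begin{document}
\frenchspacing

\title[Dry friction for $N$ harmonics of a string]
{Dry friction loses an almost logarithmic factor \\ on the first $N$ harmonics of a string}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the problem of stopping the first $N$ harmonics of a closed string by a bounded load acting at one point.
For the whole string, dry friction at this point is known to be asymptotically time-optimal.
We show that for the truncated string it is not optimal even up to a factor independent of $N$.
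Let $L_N$ be the worst ratio of the time in which dry friction reaches a fixed sufficiently large ball to the minimum time, as the initial energy tends to infinity with $N$ fixed.
We prove that for all large $N$ this ratio lies between $c\log N/(\log\log N)^8$ and $C\log N/\log\log N$.

\medskip\noindent
\textsc{Keywords} dry friction, reachable sets, Galerkin approximation, extinction time

\medskip\noindent
\textsc{MSC 2010:} 93B03, 93B52, 42A05.
\end{abstract}

\maketitle

\section{Introduction}

A distributed oscillating system is commonly represented by finitely many of its modes, and one would like a good control law to remain good for all such representations.
Ovseevich and Fedorov~\cite{OF,FO2} showed that dry friction at the loaded point damps a closed string in asymptotically minimal time.
The problem with a prescribed final position was treated in~\cite{LO}, and general set-valued damping of a string in~\cite{CMM}.
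In~\cite{OF} the friction law is presented as a formal limit, as $N\to\infty$, of a feedback for $N$ oscillators~\cite{FO1}.
That feedback involves state-dependent weights, and its optimality is proved for non-resonant frequencies, which excludes the frequencies $1,\dots,N$.

In this paper we apply the limit law itself to the first $N$ harmonics of the string.
The main result (Theorem~\ref{main}) is that, for large $N$, the worst high-energy ratio $L_N$ of its damping time to the minimum time satisfies
\[
c\,\frac{\log N}{(\log\log N)^8}\le L_N\le C\,\frac{\log N}{\log\log N}.
\]
Thus the ratio equals $1$ for the string, but tends to infinity along its Galerkin approximations.

The question reduces to the extinction time of the gradient flow of the $L^1$-norm on trigonometric polynomials.
The general bounds for flows of one-homogeneous functionals~\cite{BB,BBCN} give $1\le L_N\le\sqrt{2N+1}$.
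We know of no earlier estimates specific to this flow.
Our main observation is that it has a Lyapunov function at every point and every scale.
These functions are modelled on the Garsia norm in BMO~\cite{Garnett}, and their algebra is that of the Bernstein--Szeg\H{o} weights~\cite{Szego}.
The slowly damped states are variants of the polynomials in Fej\'er's example of a divergent Fourier series~\cite{Zygmund}.
Their coefficients are chosen by playing an evasion game.
The idea of evading many slow pursuers by manoeuvres on a hierarchy of scales is taken from Chernous'ko~\cite{Ch} and from Balister, Bollob\'as, Narayanan and Shaw~\cite{BBNS}; see also~\cite{Gillott}.
We prove the version that we need.

\section{Problem statement}

The string of~\cite{OF} obeys $f_{tt}=f_{xx}+u\delta$, $|u|\le1$, where $f$ is an even function on $\mathcal T=\R/2\pi\Z$.
The function $g=f_x+f_t$ satisfies $g_t-g_x=u\delta$, and the string is at rest exactly when $g=0$.
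According to~\cite{OF,FO2}, the minimum time needed to reach $g=0$ is asymptotic to
\begin{equation}\label{rho}
\rho(g)=2\pi\|g\|_\infty ,
\end{equation}
and the dry friction
\begin{equation}\label{friction}
u(t)\in-\sign g(0,t),\qquad \sign0=[-1,1],
\end{equation}
reaches a bounded neighbourhood of zero in asymptotically the same time.
Here $g(0,t)=f_t(0,t)$ is the velocity of the loaded point.

Integrals, convolutions and norms on $\mathcal T$ are taken with respect to $dx/2\pi$.
Let $\PP_N$ be the Euclidean space of real trigonometric polynomials of degree at most $N$, and let $P_N$ be the orthogonal projection of $L^2$ onto it.
Our control system is
\begin{equation}\label{system}
\left(\frac{\partial}{\partial t}-\frac{\partial}{\partial x}\right)g=u\,\delta_N,\qquad
g\in\PP_N,\quad |u|\le1,\quad \delta_N=\frac1{2\pi}\sum_{|m|\le N}e^{imx}.
\end{equation}
It describes the mean velocity and the first $N$ harmonics of the string.
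The closed-loop system \eqref{friction}--\eqref{system} is generated by a maximal monotone operator, the sum of $-\partial/\partial x$ and the subdifferential of $|g(0)|/2\pi$.
Hence its Cauchy problem has a unique solution for $t\ge0$~\cite{Brezis}, and $\|g\|_2$ does not increase.

Fix any $r_*\ge10(2N+1)^{3/2}$.
Denote by $T_N(g)$ the time in which the control \eqref{friction} brings the state $g$ to the ball $\|g\|_2\le r_*$.
Denote by $\tau_N(g)$ the minimum time in which an admissible control brings $g$ to zero.
Our aim is to estimate
\begin{equation}\label{L}
L_N=\limsup_{g\in\PP_N,\ \|g\|_2\to\infty}\frac{T_N(g)}{\tau_N(g)}.
\end{equation}

Unless stated otherwise, $c$ and $C$ are positive absolute constants, which may change from line to line, and $A\asymp B$ means $cB\le A\le CB$.

\section{Reachable sets and the averaged motion}

In the moving frame $G(x,t)=g(x-t,t)$, Eq.~\eqref{system} reads $G_t=u(t)\delta_N(x-t)$. Therefore
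\begin{equation}\label{period}
G(\cdot,2\pi(m+1))-G(\cdot,2\pi m)=P_Nu_m,\qquad u_m(y)=u(2\pi m+y),\quad 0\le y<2\pi.
\end{equation}
It follows that the states which can be stopped in time $2\pi m$ form the ball of radius $m$ in the norm
\[
\|F\|_*=\min\{\|u\|_\infty:\ P_Nu=F\}.
\]
This norm is dual to the $L^1$-norm on $\PP_N$, and $\|F\|_2\le\|F\|_*$.

At high energies dry friction is described by the gradient flow of the $L^1$-norm on $\PP_N$:
\begin{equation}\label{flow}
\dot F=-P_Nv,\qquad v\in\sign F.
\end{equation}
Its solutions are unique and Lipschitz in time, and the $L^2$-distance between two solutions does not increase~\cite{Brezis}.
Put $K=2N+1$. Since $\|F\|_\infty\le\sqrt K\|F\|_2$, as long as $F\ne0$ we have
\begin{equation}\label{energy}
\frac{d}{dt}\|F\|_2=-\frac{\|F\|_1}{\|F\|_2}\le-\frac{\|F\|_2}{\|F\|_\infty}\le-\frac1{\sqrt K}.
\end{equation}
So the solution with initial value $g$ reaches zero at a finite time $\Theta(g)\le\sqrt K\|g\|_2$, and $\Theta(\lambda g)=\lambda\Theta(g)$ for $\lambda>0$.

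\begin{theorem}\label{averaging}
For fixed $N$ and $r_*$, as $\|g\|_2\to\infty$,
\[
\tau_N(g)=2\pi\|g\|_*+O(1),\qquad T_N(g)=2\pi\Theta(g)+O\big(\|g\|_2^{1/2}\big),
\]
where the constants may depend on $N$ and $r_*$. Consequently,
\[
L_N=\sup\{\Theta(F):\ F\in\PP_N,\ \|F\|_*\le1\}.
\]
\end{theorem}

\begin{proof}
The first formula follows from \eqref{period}.
To prove the second, let $\widetilde G(s)$ be the piecewise linear curve with $\widetilde G(m)=G(\cdot,2\pi m)$, $m=0,1,\dots$, and let $F(s)$ solve \eqref{flow} with $F(0)=g$.
During one period $G$ changes by at most $K$ in the uniform norm.
Hence $\|\widetilde G(s)-G(\cdot,t)\|_\infty\le2K$ whenever $s$ and $t/2\pi$ lie in the same interval $[m,m+1]$.
On this interval $\widetilde G'=P_Nu_m$, and $u_m(y)\in-\sign G(y,2\pi m+y)$. Therefore
\begin{equation}\label{almost}
\langle\widetilde G',\widetilde G\rangle\le-\|\widetilde G\|_1+4K.
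\end{equation}
We also have $\langle F',F\rangle=-\|F\|_1$, $|\langle\widetilde G',F\rangle|\le\|F\|_1$ and $|\langle F',\widetilde G\rangle|\le\|\widetilde G\|_1$.
Adding these relations and integrating, we get
\[
\|\widetilde G(s)-F(s)\|_2^2\le8Ks.
\]

Write $\Theta=\Theta(g)$. If $s=T_N(g)/2\pi$ is less than $\Theta$, then \eqref{energy} gives
\[
\Theta-s\le\sqrt K\|F(s)\|_2\le\sqrt K\big(r_*+2K+\sqrt{8K\Theta}\big).
\]
In the other direction, $\|\widetilde G(\Theta)\|_2\le\sqrt{8K\Theta}$.
By \eqref{almost}, the norm $\|\widetilde G\|_2$ decreases at a rate of at least $1/(2\sqrt K)$ while it exceeds $8K^{3/2}$.
Since $8K^{3/2}+2K\le r_*$, we obtain $T_N(g)/2\pi\le\Theta+2K\sqrt{8\Theta}$.
\end{proof}

\section{Local amplitudes under the dry-friction control}

From now on $N$ is large, $n=\lfloor\log_2N\rfloor$, and $t$ is the time of the flow \eqref{flow}.
For $\theta\in\mathcal T$ and $0\le k\le n$ consider the Poisson kernel
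\[
W_{k,\theta}(x)=\frac{1-r_k^2}{|1-r_ke^{i(x-\theta)}|^2}\asymp\frac{2^k}{1+4^k|x-\theta|^2},\qquad r_k=1-2^{-k}.
\]
We usually omit $\theta$.
We have $\int W_k=1$, $2^{-k-1}\le W_k\le2^{k+1}$ and $W_{k+1}\asymp W_k$.
On an arc of length $2\pi/N$ each kernel changes by a bounded factor.
Also $W_{n,0}*W_k\asymp W_k$, because this convolution is the Poisson kernel of radius $r_nr_k$.
Let $\|\cdot\|_{(k)}$ denote the $L^2$-norm with weight $W_k$.

The \emph{top harmonics} are the functions $H_a(x)=\re(ae^{-iNx})$, $a\in\CC$.
Since $r_k^{2N}\le e^{-2}$, we have $|a|/2\le\|H_a\|_{(k)}\le|a|$.
Decompose $F\in\PP_N$ as
\[
F=H_{a_k}+R_k,\qquad \sigma_k=\|R_k\|_{(k)},
\]
where $R_k$ is orthogonal, with weight $W_k$, to all top harmonics.
The number $a_k=a_k(F)$ depends $\R$-linearly on $F$.
It is the amplitude of the top harmonic at the scale $2^{-k}$ near $\theta$, and $\sigma_k$ measures what remains.

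The function $1/W_k$ belongs to $\PP_1$.
Thus $W_k^{-1}\PP_{N-1}$ is a subspace of codimension two in $\PP_N$, and it is orthogonal to the top harmonics with weight $W_k$.
This gives the basic relation
\begin{equation}\label{division}
R_kW_k\in\PP_{N-1}.
\end{equation}
We also have
\begin{equation}\label{basic}
|a_k|\le2\|F\|_{(k)},\qquad |a_{k+1}-a_k|\le C\sigma_k,\qquad \sigma_k\le\|F\|_*.
\end{equation}
The first inequality holds because an orthogonal projection does not increase the norm.
The second follows from the first, since $a_{k+1}(F)-a_k(F)=a_{k+1}(R_k)$.
For the third, let $F=P_Nu$. Then \eqref{division} gives $\sigma_k^2=\int FR_kW_k=\int uR_kW_k\le\|u\|_\infty\sigma_k$.

We need a local form of Bernstein's inequality.
For $R\in\PP_N$ put $R^\sharp=|R|*W_{n,0}$.
The de la Vall\'ee Poussin kernel $V$ satisfies $R=R*V$ and $|V|+|V'|/N\le CW_{n,0}$. Hence
\begin{equation}\label{bernstein}
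|R(y)|+|R'(y)|/N\le CR^\sharp(x)\qquad\text{if }|x-y|\le\pi/N.
\end{equation}
If $x_1,\dots,x_{2N}$ are equally spaced on $\mathcal T$ and $p\ge1$, then Jensen's inequality and the above properties of the kernels give
\begin{equation}\label{sampling}
\frac1N\sum_jW_k(x_j)R^\sharp(x_j)^p\le C\int\big(|R|^p*W_{n,0}\big)W_k\le C\int|R|^pW_k.
\end{equation}
Finally, $R_n^\sharp(\theta)\le\sigma_n$. So \eqref{basic} and \eqref{bernstein} imply
\begin{equation}\label{sup}
|F(\theta)|\le|a_n|+C\sigma_n\le C\Big(\|F\|_2+\sum_{k=0}^n\sigma_{k,\theta}\Big).
\end{equation}

\begin{theorem}\label{local}
Along any solution of \eqref{flow}, every $\sigma_{k,\theta}$ is non-increasing.
At almost every time when $\sigma_k>0$,
\begin{equation}\label{decay}
\dot\sigma_k\le-\frac{c\,\sigma_k}{|a_k|+\sigma_k^{-2}\int|R_k|^3W_k}.
\end{equation}
If $\theta=0$ and $2^{k+1}\le\sqrt N$, then at almost every time
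\begin{equation}\label{shield}
|\dot a_{k+1}-\dot a_k|\le C\,\frac{1+\sigma_k}{1+|a_k|}.
\end{equation}
\end{theorem}

\begin{proof}
It suffices to consider times when $F\neq0$, so that $v=\pm1$ almost everywhere.
We drop the index $k$ where possible.
Put $\chi=\sign H_a$, or $\chi=\sign\cos Nx$ if $a=0$.
Let $x_1,\dots,x_{2N}$ be the jump points of $\chi$, and let $E=\{x:F(x)\chi(x)<0\}$.
On $E$ the function $R$ has the sign $v=-\chi$, and $|R|=|F|+|H_a|$.
Outside $E$ we have $v=\chi$ almost everywhere.

The spectrum of $\chi$ consists of odd multiples of $N$.
So, as in the classical theory of best $L^1$-approximation, $\chi$ is orthogonal to $\PP_{N-1}$.
By \eqref{division},
\begin{equation}\label{identity}
\frac12\frac{d}{dt}\sigma^2=\int\dot FRW=-\int(v-\chi)RW=-2\int_E|R|W.
\end{equation}
This proves the monotonicity.

Suppose that $\sigma>0$, and put $A_j=|a|+CR^\sharp(x_j)$, with the constant of \eqref{bernstein}.
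We have $F(x_j)=R(x_j)$, and $|F'|\le NA_j$ within distance $\pi/N$ of $x_j$.
Therefore, on one side of $x_j$ there is an interval of length $|R(x_j)|/(2NA_j)\le1/(2N)$ which lies in $E$ and on which $|R|\ge|F|\ge|R(x_j)|/2$.
These intervals are disjoint. Thus
\[
\int_E|R|W\ge c\sum_j\frac{\omega_j}{A_j}\ge c\,\frac{(\sum_j\omega_j)^2}{\sum_j\omega_jA_j},
\qquad \omega_j=\frac{W(x_j)R(x_j)^2}{2N}.
\]
By \eqref{division} we have $R^2W\in\PP_{2N-1}$, so that $\sum\omega_j=\sigma^2$ exactly.
By \eqref{bernstein} and \eqref{sampling}, $\sum\omega_jA_j\le|a|\sigma^2+C\int|R|^3W$.
Together with \eqref{identity} this gives \eqref{decay}.

Now let $\theta=0$. For a real function $h\in L^1$ and $b=a_k(P_Nh)$ we have
\[
\frac12\big(b+\bar b\,r_k^{2N}\big)=\int(P_Nh)\,e^{iNx}W_k=\sum_{m=0}^{2N}\hat h(m-N)\,r_k^m.
\]
If $2^k\le\sqrt N$, then $r_k^{2N}\le e^{-2\sqrt N}$. Since $|b|\le2K\|h\|_1$, we get
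\[
a_k(P_Nh)=2\int\frac{h\,e^{iNx}}{1-r_ke^{-ix}}+O\big(\|h\|_1/N\big).
\]
For $2^{k+1}\le\sqrt N$ we have $1/N\le W_k$ and
\[
\left|\frac1{1-r_{k+1}e^{-ix}}-\frac1{1-r_ke^{-ix}}\right|\le C\sqrt{W_kW_{k+1}}\le CW_k.
\]
Hence $|(a_{k+1}-a_k)(P_Nh)|\le C\int|h|W_k$.
Take $h=\chi-v$.
The polynomial $P_N\chi$ is a top harmonic, so $a_{k+1}-a_k$ vanishes on it, and
\[
|\dot a_{k+1}-\dot a_k|\le C\int_EW.
\]
The last integral is at most $1$.
Moreover, if $y\in E$ and $|y-x_j|\le\pi/(2N)$, then
\[
\tfrac2\pi N|a|\,|y-x_j|\le|H_a(y)|\le|R(y)|\le CR^\sharp(x_j).
\]
So for $a\ne0$, Eq.~\eqref{sampling} with $p=1$ gives $\int_EW\le C\sigma/|a|$.
These two bounds imply \eqref{shield}.
\end{proof}

\section{Upper bound for the damping time}

\begin{theorem}\label{upper}
For all sufficiently large $N$ and all $F\in\PP_N$,
\[
\Theta(F)\le C\,\frac{\log N}{\log\log N}\,\|F\|_*.
\]
\end{theorem}

\begin{proof}
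Consider a solution with $\|F(0)\|_*\le1$.
By \eqref{basic} and Theorem~\ref{local}, at all times $\|F\|_2\le1$ and $\sigma_{k,\theta}\le1$ for all $k$ and $\theta$.

\emph{Step 1. The third moment.}
We claim that
\begin{equation}\label{third}
\int|R_k|^3W_k\le C.
\end{equation}
Put $A=e^{iNx}(F+iF_x/N)$. For $F=H_a$ this function is the constant $a$.
Therefore $A-a_k=e^{iNx}(R_k+iR_k'/N)$, and \eqref{bernstein} gives
\[
|R_k|\le|A-a_k|\le CR_k^\sharp,\qquad \int|A-a_k|W_k\le C\sigma_k\le C.
\]
Let $I$ be an arc with centre $\theta$.
If $|I|\ge2\pi/N$, choose $k\le n$ with $2^{-k}\asymp|I|$. Then the mean of $|A-a_k|$ over $I$ is at most $C$.
If $|I|<2\pi/N$, then $|A-a_n|\le CR_n^\sharp(\theta)\le C$ on $I$.
Thus $\|A\|_{\rm BMO}\le C$.
By the John--Nirenberg theorem~\cite[Ch.~VI]{Garnett},
\[
\int\Big|A-\int AW\Big|^3W\le C\|A\|_{\rm BMO}^3
\]
for every Poisson kernel $W$.
Since $|\int AW_k-a_k|\le C$, we obtain \eqref{third}.

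\emph{Step 2. Decay of the uniform norm.}
Fix $\theta$, and put
\[
\ell_k=n^{3/4}+\sum_{j<k}\sigma_j,\qquad \ell=\ell_{n+1}\le3n.
\]
By \eqref{basic}, $|a_k|\le C\ell_k$.
If $\sigma_k\ge n^{-1/4}$, then by \eqref{third} the denominator in \eqref{decay} is at most $C\ell_k$.
For smaller $\sigma_k$ we use only $\dot\sigma_k\le0$.
In both cases $\dot\sigma_k\le-c(\sigma_k-n^{-1/4})/\ell_k$.
Since $\sigma_k/\ell_k\ge\log(\ell_{k+1}/\ell_k)$, summation over $0\le k\le n$ gives
\[
\dot\ell\le-c\big(\log(\ell/n^{3/4})-2\big).
\]
For large $n$ this means that $\dot\ell\le-c\log n$ while $\ell\ge n^{7/8}$.
As $\ell$ does not increase, $\ell\le n^{7/8}$ for all $t\ge t_1=Cn/\log n$.
The time $t_1$ does not depend on $\theta$.
By \eqref{sup}, $\|F(t)\|_\infty\le Cn^{7/8}$ for $t\ge t_1$.

\emph{Step 3. Extinction.}
Put $Z(t)=\|F\|_2+\max_{k,\theta}\sigma_{k,\theta}$. This is a non-increasing function, and $Z\le2$.
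The denominator in \eqref{decay} never exceeds $5\|F\|_\infty$.
So \eqref{energy} and \eqref{decay} show that
\begin{equation}\label{exp}
Z(t+s)\le e^{-cs/Y}Z(t)\qquad\text{if }\|F\|_\infty\le Y\text{ on }[t,t+s].
\end{equation}
By Step 2, $Z(t_2)\le1/n$ for $t_2=t_1+Cn^{7/8}\log n$.
By \eqref{sup}, we may always take $Y=CnZ(t)$ in \eqref{exp}.
Hence $Z$ is halved within time $CnZ(t)$ after any moment $t$.
Summing a geometric series, we find $\Theta(F(0))\le t_2+CnZ(t_2)\le Cn/\log n$.
\end{proof}

\section{Existence of slowly damped states}

Eq.~\eqref{shield} says that a large amplitude $a_k$ protects the next difference $a_{k+1}-a_k$ from friction.
We shall build the initial state one scale at a time, so as to keep this protection.
The difficulty is that we have no formula for the motion of the coarse scales, and this motion may drag the finer amplitudes to zero.
However, it is nearly independent of the finer scales.
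We can therefore observe it first and choose the next scale in response.

In this section $\theta=0$, and $M=2^J$ is the largest power of two with $2^M\le\sqrt N$.
Thus $M\asymp\log N$ and $J\asymp\log\log N$.
A \emph{path} is a sequence $p_0,\dots,p_m\in\CC$, $m\le M$, whose steps $d_k=p_k-p_{k-1}$ satisfy $|d_k|\le2$.
Given a path, let $F^k$, $0\le k\le m$, be the solution of \eqref{flow} with
\begin{equation}\label{data}
F^k(0)=\re\Big(e^{-iNx}\sum_{j=1}^kd_j\varphi_j\Big),\qquad
\varphi_j(x)=2^{1-j}\sum_{2^{j-1}\le\nu<2^j}e^{i\nu x}.
\end{equation}
For a parameter $\beta>0$ put
\begin{gather}
q_k(t)=p_k-a_k\big(F^k(t)\big),\label{q}\\
X_k=\int_0^{\beta k}\frac{dt}{1+|p_k-q_k(t)|}.\label{X}
\end{gather}
The function $q_k$ is continuous, and it depends only on $p_0,\dots,p_k$.

\begin{theorem}\label{drift}
There is an absolute constant $C_0\ge1$ such that, for every $\beta>0$ and every path $p_0,\dots,p_m$, we have $\|F^m(0)\|_*\le C_0$ and
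\begin{equation}\label{slow}
|q_m(t)-q_l(t)|\le C_0\Big(1+\sum_{k=l}^{m-1}X_k\Big)\qquad\text{for }0\le l\le m,\quad 0\le t\le\beta l.
\end{equation}
\end{theorem}

\begin{proof}
For $|x|\le\pi$ we have $|\im\varphi_j(x)|\le C\min\{2^j|x|,(2^j|x|)^{-1}\}$. Hence the function
\[
u=\re\Big(e^{-iNx}\sum_{j=1}^md_j(\varphi_j-\bar\varphi_j)\Big)
\]
is bounded by an absolute constant.
Since $P_Nu=F^m(0)$, the first assertion follows. This is Fej\'er's device.

Put $b_k(t)=a_k(F^m(t))$ for $k\le m$.
From $\|e^{i\nu x}-1\|_{(k)}^2=2(1-r_k^\nu)\le\nu2^{1-k}$ we get $\|\varphi_j-1\|_{(k)}\le C2^{(j-k)/2}$ for $j\le k$.
From $\|\varphi_j\|_2=2^{(1-j)/2}$ we get $\|\varphi_j\|_{(k)}\le C2^{(k-j)/2}$ for $j>k$.
Thus $\|F^m(0)-H_{p_k-p_0}\|_{(k)}\le C$, and by \eqref{basic}
\begin{equation}\label{initial}
b_k(0)=p_k-p_0+O(1).
\end{equation}
The flow does not increase $L^2$-distances, so $\|F^m(t)-F^k(t)\|_2\le C2^{-k/2}$ for all $t$.
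Since $W_k\le2^{k+1}$, it follows that, uniformly in $t$,
\begin{equation}\label{causal}
b_k(t)=p_k-q_k(t)+O(1).
\end{equation}
Along $F^m$ all the $\sigma_k$ are bounded, by \eqref{basic} and their monotonicity.
Let $t\le\beta l$. Integrate \eqref{shield} over $[0,t]$ and sum over $l\le k<m$:
\[
\big|(b_m-b_l)(t)-(b_m-b_l)(0)\big|\le C\sum_{k=l}^{m-1}\int_0^t\frac{ds}{1+|b_k(s)|}\le C\sum_{k=l}^{m-1}X_k.
\]
By \eqref{initial} and \eqref{causal}, the left-hand side equals $|q_m(t)-q_l(t)|+O(1)$.
\end{proof}

We now regard $p_k$ as the position of an evader at step $k$, and $q_k(t)$ as the position of a pursuer labelled by $t$.
At each step new pursuers of total mass $\beta$ appear at arbitrary places.
By \eqref{slow}, they move slowly as long as their potential $X_k$ at the evader is small.
The next theorem uses nothing else about the flow.

\begin{theorem}\label{evasion}
For every $C_0\ge1$ there is $c_0>0$ such that the following holds for all sufficiently large $J$, with $M=2^J$ and $\beta=c_0J^{-8}$.
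Suppose that a continuous function $q_k:[0,\infty)\to\CC$ is assigned to each path $p_0,\dots,p_k$, $k\le M$.
Suppose that \eqref{slow} holds along every path, with $X_k$ defined by \eqref{X}.
Then there is a path $p_0,\dots,p_M$ with $X_k\le1$ for all $k\le M$.
\end{theorem}

\begin{proof}
In this proof constants may depend on $C_0$.
Let $\mu_k$ be the image under $q_k$ of the Lebesgue measure on $[0,\beta k]$, and let $\mu_k=0$ for $k\le0$.
The evader moves to the right inside nested corridors.
Each corridor follows the lighter half of the previous one, and changes sides where there is little mass.

\emph{Step 1. Parameters.}
Define half-widths $w_j$ and margins $\gamma_j$, $0\le j\le J$, by
\[
w_J=\frac{2^J}{3J^2},\qquad \gamma_j=\frac{w_j}J,\qquad w_{j-1}=\frac{w_j}2-2\gamma_j=\frac12\Big(1-\frac4J\Big)w_j.
\]
For large $J$ we have $w_j\le2^j/(3J^2)$, $\gamma_j\asymp2^jJ^{-3}$ and $\gamma_j\le3\gamma_{j-1}$.
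Let $j_0$ be the least index with $\gamma_{j_0}\ge4C_0$. Then $0<j_0<J$ and $\gamma_{j_0}\le12C_0$.
Choose $\varepsilon=c_1J^{-3}\le1$, with $c_1>0$ independent of $J$, so that
\begin{equation}\label{eps}
C_0(1+11\cdot2^j\varepsilon)\le\gamma_j/2\qquad\text{for }j_0\le j\le J.
\end{equation}

For $j_0<j\le J$ we shall construct real functions $h_j$ with $|h_j|\le w_j/2$ and Lipschitz constant at most $1/J$.
We then put
\[
y_J=0,\qquad y_{j-1}=y_j+h_j,\qquad p_k=k+i\,y_{j_0}(k).
\]
All the $y_j$ are $1$-Lipschitz, so $(p_k)$ is a path.
At level $j$ we describe a point $x+iy$ by the coordinates $x$ and $\eta=y-y_j(x)$.

\emph{Step 2. The strategy.}
At level $j$, divide each block $[\nu2^j,(\nu+1)2^j)$, $\nu\in\Z$, into $J$ equal half-open intervals, called slots.
At step $s=(\nu-6)2^j$ we make two choices.
\begin{enumerate}
\item Among the $J$ rectangles $S\times\{|\eta|\le w_j-\gamma_j\}$, where $S$ is a slot of the $\nu$-th block, choose one of least measure $\mu_s$. Call its slot $S_\nu$.
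\item Let $I_\nu$ be the interval between the middle thirds of $S_{\nu-1}$ and $S_\nu$.
Of the two rectangles $I_\nu\times\{0<\pm\eta\le w_j-\gamma_j\}$, choose one of least measure $\mu_s$.
Put $h_j=\pm w_j/2$ on $I_\nu$, with the same sign.
\end{enumerate}
Ties are resolved in favour of the first slot and the plus sign. In particular, all choices with $s\le0$ are fixed in advance.
On the middle third of $S_\nu$ we interpolate $h_j$ linearly.
Its slope there is at most $3Jw_j/2^j\le1/J$.

Choices belonging to the same step are made in decreasing order of $j$.
Once level $j$ has been treated at step $s$, the function $h_j$ is known on $(-\infty,s+5\cdot2^j]$.
Hence, when level $j$ is to be treated, $y_j$ is known on $(-\infty,s+10\cdot2^j]$, whereas the choice needs it only up to $s+7\cdot2^j$.
After step $s$ the point $p_{s+1}$, and with it $\mu_{s+1}$, is determined.
So the strategy is well defined.

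\emph{Step 3. The mass in the corridors.}
We prove $X_k\le\varepsilon$ by induction on $k$. Clearly $X_0=0$.
Let $1\le k\le M$, and assume the bound for all smaller indices.
For $j_0\le j\le J$ put
\[
\Gamma_j=\{x+iy:\ |x-k|\le8\cdot2^j,\ |y-y_j(x)|\le w_j\},\qquad m_j=\mu_k(\Gamma_j).
\]

Fix $j>j_0$, and call $\nu$ relevant if $|\nu2^j-k|\le5\cdot2^j$.
There are at most $11$ relevant indices, and their steps $s=(\nu-6)2^j$ satisfy $0<k-s\le11\cdot2^j$.
For a set $Q$, let $Q^+$ be its $\gamma_j$-neighbourhood in the maximum norm of the coordinates $(x,\eta)$.
Let $Q^-$ consist of the points whose closed $\gamma_j$-neighbourhood lies in $Q$.

If $s>0$ and $t\le\beta s$, then \eqref{slow}, \eqref{eps} and the induction hypothesis give $|q_k(t)-q_s(t)|\le\gamma_j/2$.
So each coordinate of this pursuer changes by at most $\gamma_j$ between steps $s$ and $k$.
The other pursuers present at step $k$ have mass at most $11\beta2^j$, and this is also true if $s\le0$.
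Therefore, if $Q$ was chosen at step $s$ from $d$ disjoint rectangles with union $U$, then
\begin{equation}\label{choice}
\mu_k(Q^-)\le\mu_s(Q)+11\beta2^j\le\frac1d\,\mu_k(U^+)+11\beta2^j.
\end{equation}
For relevant $\nu$, all the sets $U^+$ lie in $\Gamma_j$.
Those arising from choices of type (2) are pairwise disjoint, because the intervals $I_\nu$ are separated by gaps of length $2^j/(3J)>2\gamma_j$.

The sets $Q^-$ with relevant $\nu$ cover $\Gamma_{j-1}$.
Indeed, a point of $\Gamma_{j-1}$ satisfies
\[
|x-k|\le4\cdot2^j,\qquad |\eta-h_j(x)|\le w_j/2-2\gamma_j,\qquad |\eta|\le w_j-2\gamma_j.
\]
If $x$ is within $\gamma_j$ of the middle third of some $S_\nu$, the point lies in $Q^-$ for the corresponding choice of type (1).
Otherwise $[x-\gamma_j,x+\gamma_j]\subset I_\nu$ for some $\nu$, and $2\gamma_j\le\pm\eta\le w_j-2\gamma_j$ with the chosen sign.
Then the point lies in $Q^-$ for the corresponding choice of type (2).
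In both cases $|x-\nu2^j|\le2^j$, so $\nu$ is relevant.

Summing \eqref{choice} over the relevant choices, we obtain
\[
m_{j-1}\le\Big(\frac12+\frac{11}J\Big)m_j+242\,\beta2^j.
\]
Since $m_J\le\beta2^J$ and $(1+22/J)^J\le e^{22}$, it follows that
\begin{equation}\label{mass}
m_j\le C\beta J2^j\le C\beta J^4\gamma_j\qquad\text{for }j_0\le j\le J.
\end{equation}

\emph{Step 4. The potential.}
From $w_l/2=w_l-w_{l-1}-2\gamma_l$ we get
\[
|y_{j_0}(k)-y_j(k)|\le\sum_{j_0<l\le j}w_l/2\le w_j-2\gamma_j.
\]
Hence $\Gamma_j$ contains the disc of radius $\gamma_j$ centred at $p_k$. By \eqref{mass},
\[
X_k=\int\frac{d\mu_k(z)}{1+|z-p_k|}\le m_{j_0}+\sum_{j=j_0+1}^J\frac{m_j}{\gamma_{j-1}}+\frac{\beta2^J}{\gamma_J}\le C\beta J^5=Cc_0J^{-3}.
\]
The constant $C$ does not depend on $c_0$.
For small $c_0$ the right-hand side is at most $\varepsilon$, which completes the induction.
\end{proof}

\section{Loss of asymptotic optimality}

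We can now state and prove the main result.

\begin{theorem}\label{main}
There are absolute constants $c,C>0$ such that, for all sufficiently large $N$, the ratio \eqref{L} satisfies
\[
c\,\frac{\log N}{(\log\log N)^8}\le L_N\le C\,\frac{\log N}{\log\log N}.
\]
In particular, $L_N=(\log N)^{1+o(1)}$.
\end{theorem}

\begin{proof}
The upper bound follows from Theorems~\ref{averaging} and~\ref{upper}.

By Theorem~\ref{drift}, the functions \eqref{q} satisfy the hypotheses of Theorem~\ref{evasion}.
Take the resulting path, and put $F=F^M(0)$, so that $\|F\|_*\le C_0$.
For $t\ge\Theta(F)$ we have $F^M(t)=0$, and the integrand in $X_M$ equals $1$.
Hence $\beta M-\Theta(F)\le X_M\le1$. By Theorem~\ref{averaging},
\[
L_N\ge\frac{c_0MJ^{-8}-1}{C_0}\ge c\,\frac{\log N}{(\log\log N)^8}.\qedhere
\]
\end{proof}

Smoothing the friction law does not remove the loss.
Let $u=-\psi(g(0,t))$, where $\psi:\R\to[-1,1]$ is a fixed continuous function with $\psi(\pm\infty)=\pm1$.
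For each $\alpha>0$ we have $y\psi(y)\ge(1-\alpha)|y|-C_\alpha$.
So \eqref{almost} holds with the additional term $\alpha\|\widetilde G\|_1+C_\alpha$ on the right.
Since $\|\widetilde G(s)\|_1\le\|g\|_2+s$, the proof of Theorem~\ref{averaging} gives $\|\widetilde G(s)-F(s)\|_2=o(\|g\|_2)$ for $s\le\Theta(g)$.
The time needed to reach any fixed ball is therefore at least $2\pi\Theta(g)-o(\|g\|_2)$, and the lower bound of Theorem~\ref{main} holds for this law too.

The upper bound has a consequence for the Galerkin approximation of the closed-loop string.
Let $F=F^M(0)$ be given by \eqref{data} with all $d_j=1$.
Its value at $x=0$ is $M$, while $\|F\|_*\le C_0$.
By \eqref{rho} and Theorems~\ref{averaging} and~\ref{upper},
\[
\lim_{\lambda\to\infty}\frac{T_N(\lambda F)}{\rho(\lambda F)}\le\frac{C}{\log\log N}.
\]
Thus the truncated model can underestimate the damping time of the string by an unbounded factor, even for initial states that it represents exactly.

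Theorem~\ref{main} is asymptotic and gives no useful lower bound for moderate $N$. It also leaves the exact power of $\log\log N$ undetermined.
It does show that the optimality theorem of~\cite{OF} cannot be extended to the truncations of the string, even if one allows a loss of $(\log N)^{1-\alpha}$ with a fixed $\alpha>0$.

\end{document}
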